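# Finiteness and Small-Bandwidth Limit of the Kernel Kullback-Leibler Divergence for Disjoint Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Kullback-Leibler divergence (KKL) is the quantum relative entropy between the kernel covariance operators of two distributions $p$ and $q$. It is usually taken to be infinite when $p$ has mass outside the support of $q$, and a regularized version was introduced for that reason. We ask what its value actually is in this case. For the Gaussian kernel, it is finite as soon as $q$ has a density and $p$ has slightly more than two moments. As the bandwidth $\sigma$ tends to zero, and for a regular support, $\sigma^2\,\mathrm{KKL}(p\|q)$ converges to the mean under $p$ of a cost that depends only on the support of $q$. This cost is at least $\pi^2$ times the squared distance to the support. Equality holds for a half-space, and up to an exponentially small relative error near a smooth boundary. Regularization truncates the cost. The plug-in estimator recovers the limit above a threshold of $\sigma^{-2d}$ samples, which is sharp up to a logarithmic factor. Finally, for inverse multiquadric kernels, the KKL grows exponentially with the one-sided Hausdorff distance between the supports.

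## 1 Introduction

Many learning methods move a distribution $p$ towards a target $q$ by decreasing a discrepancy. At initialization, $p$ often has mass where $q$ has none, so it matters how the discrepancy charges this mass. Wasserstein distances charge it according to how far it must travel. The Kullback-Leibler (KL) divergence is infinite. The squared maximum mean discrepancy (MMD) with a narrow kernel is close to a multiple of $\|p-q\|_{L^2}^2$, which ignores the size of the gap between disjoint supports.

Bach (2022) introduced a divergence, now called the KKL, that compares kernel covariance operators through the quantum relative entropy. Chazal, Korba and Bach (2024) made it a practical objective. They start from the statement that the KKL is infinite unless the support of $p$ is contained in that of $q$; a similar statement appears in Castellanos et al. (2025). They therefore mix a fraction $\alpha$ of $p$ into $q$, and they bound the resulting error when $dp/dq$ is bounded.

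The statement is correct when the reproducing kernel Hilbert space (RKHS) contains bump functions, as it does for Matérn kernels. But the Gaussian kernel $\exp(-|x-y|^2/\sigma^2)$ used in their experiments has an RKHS of analytic functions, which are determined by their values on any set of positive volume. This raises the question studied here: *what does the KKL charge for mass outside the support of the target?*

The charge turns out to be finite and geometric. For a smooth support $K$, and in regimes made precise below,

$$\mathrm{KKL}_\alpha(p\|q)\approx\int\min\Big\{\frac{\pi^2}{\sigma^2}\operatorname{dist}(x,K)^2,\ \log\frac1\alpha\Big\}\,dp(x).$$

Thus the unregularized KKL behaves like the quadratic cost of transporting $p$ onto $K$. The regularized one measures this cost up to the distance $\frac\sigma\pi\sqrt{\log(1/\alpha)}$. The constant $\pi^2$ is the same in every dimension.

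Section 2 sets the notation. Section 3 states the finiteness and limit results, and Section 4 treats empirical measures and other kernels. Section 5 reviews related work and Section 6 gives examples. All proofs are given in full in Appendix B.

## 2 The KKL outside the support

**Notations.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $K$ for the support of $q$, and $r_K(x)=\operatorname{dist}(x,K)$. We set $\langle x\rangle=1+|x|$, and $z\cdot z=\sum_jz_j^2$ for $z\in\mathbb C^d$. The constants $c,C$ may change from line to line.

Unless stated otherwise, $k(x,y)=\exp(-|x-y|^2/\sigma^2)$. Its complexified RKHS is $\mathcal H$, and $\varphi(x)=k(\cdot,x)$. The covariance operator $\Sigma_q=\int\varphi(x)\varphi(x)^*dq(x)$ satisfies $\langle f,\Sigma_qf\rangle=\int|f|^2dq$.

**Kernel Kullback-Leibler divergence.** For $\alpha\in[0,1)$, the regularized divergence of Chazal et al. (2024) is

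$$\mathrm{KKL}_\alpha(p\|q)=\operatorname{Tr}\Sigma_p(\log\Sigma_p-\log\Gamma),\qquad\Gamma=(1-\alpha)\Sigma_q+\alpha\Sigma_p,$$

and $\mathrm{KKL}=\mathrm{KKL}_0$. Let $S(p)=-\operatorname{Tr}\Sigma_p\log\Sigma_p$. Let $\nu_{x,q}$ be the spectral measure of $\Sigma_q$ at the unit vector $\varphi(x)$, which is a probability measure on $[0,1]$. Define

$$V_{\alpha,q}(x)=-\int\log\big((1-\alpha)\lambda+\alpha\big)\,d\nu_{x,q}(\lambda).$$

In particular $V_{0,q}(x)=\mathrm{KKL}(\delta_x\|q)$. This potential determines the divergence up to a logarithmic term.

**Lemma 1.** *For $p\in\mathcal P_2$, we have $S(p)\le2\int|x|^2dp+d\log(1+\sigma^{-2})$ and*

$$\int V_{\alpha,q}\,dp-S(p)\le\mathrm{KKL}_\alpha(p\|q)\le\int V_{\alpha,q}\,dp+\log2.$$

**Definition of the limiting cost.** A function on $\mathbb C^d$ is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on every complex line. The basic example is $\log|f|$ for entire $f$. Put $W(z)=4|\operatorname{Im}z|^2$ and, for $x\in\mathbb R^d$,

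$$U_K(x)=\sup\big\{E\ge0:\ \text{some psh }u\le W\text{ has }u(x)=0\text{ and }u\le-E\text{ on }K\big\}.\tag{1}$$

Informally, $e^{-U_K(x)/\sigma^2}$ is how small $|f|^2$ can be on $K$ for a unit-norm $f\in\mathcal H$ of order one at $x$.

We say that $K$ has the *cone property* if each of its points is a vertex of an isometric copy, contained in $K$, of a fixed nondegenerate parallelepiped. Examples are half-spaces, complements of open balls, and closures of bounded Lipschitz domains. We call $q$ *regular* if $K$ has the cone property and $q$ has a density that is positive almost everywhere on $K$.

## 3 Finiteness and small-bandwidth limit

**Finiteness and skewness.** We first fix the bandwidth.

**Proposition 2.** *Suppose that $q$ has a nonzero absolutely continuous part.*

1. *If $\int|x|^2\log\langle x\rangle\,dp<\infty$, then $\mathrm{KKL}(p\|q)<\infty$. If $K$ is compact, the converse holds.*
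2. *If $p$ has compact support, then $0\le\mathrm{KKL}(p\|q)-\mathrm{KKL}_\alpha(p\|q)\le C\alpha$, with $C$ independent of $\alpha$.*

The second part is the linear skewness rate of Chazal et al. (2024, Proposition 3), obtained without any absolute continuity of $p$ with respect to $q$. The proof is in Appendix B.2. It combines Taylor truncation with the Remez inequality.

**Small-bandwidth limit.** We now let $\sigma\to0$.

**Proposition 3.** *Let $q$ be regular and $\int|x|^2\log\langle x\rangle\,dp<\infty$. Let $\alpha=\alpha_\sigma\in[0,1)$ satisfy $\sigma^2\log(1/\alpha)\to a\in[0,\infty]$. Then*

$$\lim_{\sigma\to0}\sigma^2\,\mathrm{KKL}_\alpha(p\|q)=\int\min\{U_K(x),a\}\,dp(x)<\infty.$$

The unregularized case corresponds to $a=\infty$. The limit does not depend on the density of $q$. Appendix B.3 contains the proof.

*Sketch of proof.* We show that $-\sigma^2\log\lambda$ concentrates at $U_K(x)$ under $\nu_{x,q}$. Spectral mass at eigenvalues that are too small would give functions $f$ for which $\sigma^2\log|f|^2$ has a limit contradicting (1). Conversely, a competitor in (1) provides a weight for Hörmander's $\bar\partial$-estimate. This yields a function close to $\varphi(x)$ and exponentially small on $K$. ∎

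**Value of the cost.** Our main result evaluates (1).

**Proposition 4.** *Let $K$ be closed and nonempty, and let $r=r_K(x)>0$. Then $U_K(x)\ge\pi^2r^2$. If $K$ contains the points $x+te$, $r\le t\le r+L$, for some unit vector $e$ and some $L>0$, then*

$$\pi^2r^2\le U_K(x)\le\frac{\pi^2r^2}{v},\qquad\text{where }v>0\text{ solves }\ v=\tanh\big((1+L/r)\,v\big).$$

*In particular, $U_K(x)=\pi^2r^2$ if $K$ contains the whole ray $t\ge r$.*

The ratio of the two bounds is below $1.045$ when $L\ge r$, and below $1.006$ when $L\ge2r$. As $L/r\to\infty$, we have $1-v\sim2e^{-2-2L/r}$. So near a smooth boundary there is no curvature correction of any polynomial order. For comparison, Jensen's inequality gives only $V_{0,q}(x)\ge-\log\int k(x,y)^2dq(y)\ge2r^2/\sigma^2$. Appendix B.4 contains the proof.

*Sketch of proof.* For a half-line, (1) is a planar obstacle problem, which the conformal map $\zeta\mapsto\zeta\operatorname{arccot}\zeta$ solves. The solution differs from $W$ only on one side of $x$. It can therefore be reflected and then made radial, which gives a competitor for the entire complement of the ball $B(x,r)$. The upper bound follows by restricting to a complex line and using the same map. ∎

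Rescaling gives bounds that are uniform in $p$ and $\alpha$.

**Proposition 5.** *Let $\eta\in(0,1)$, $p\in\mathcal P_2$, and $\kappa(x)=\min\{\pi^2r_K(x)^2/\sigma^2,\log(1/\alpha)\}$.*

1. *There is $C=C(\eta,d)$ such that, for every $q$, $\sigma$ and $\alpha$,*
$$\mathrm{KKL}_\alpha(p\|q)\ge(1-\eta)\int\kappa\,dp-S(p)-C.$$
2. *Suppose that $K$ is a union of closed balls of a fixed radius and that $q$ has a density bounded below on $K$. There are $a_0,\sigma_0,C>0$, depending only on $\eta$ and $q$, such that*
$$\mathrm{KKL}_\alpha(p\|q)\le(1+\eta)\int\kappa\,dp+C\log(1/\sigma)$$
*whenever $\sigma\le\sigma_0$ and $\sigma^2\kappa\le a_0$ holds $p$-almost everywhere.*

The last condition holds if $p$ is supported near $K$. It holds for every $p$ if $\sigma^2\log(1/\alpha)\le a_0$.

**Remark 6.** The quantity $\int\frac\beta{\lambda+\beta}d\nu_{x,q}(\lambda)$ is the posterior variance at $x$ of a Gaussian process observed with design $q$ and noise level $\beta$. For regular $q$ and $\beta=e^{-E/\sigma^2}$, Appendix B.3 shows that it tends to $0$ if $U_K(x)<E$ and to $1$ if $U_K(x)>E$. Extrapolation from a half-space thus has a sharp horizon at distance $\frac\sigma\pi\sqrt{\log(1/\beta)}$.

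## 4 Empirical measures and other kernels

**Statistical properties.** Let $\hat p$ and $\hat q$ be the empirical measures of independent samples of sizes $n$ and $m$ from $p$ and $q$. About $\sigma^{-d}$ points cover a compact support at the scale of the kernel. Seeing beyond the support takes the square of that number.

**Proposition 7.** *Let $q$ be regular with compact support, and let $p\in\mathcal P_2$. Let $\sigma\to0$, $n\to\infty$ and $\sigma^2\log(1/\alpha)\to a\in(0,\infty)$.*

1. *If $m\sigma^{2d}\to\infty$, then $\sigma^2\,\mathrm{KKL}_\alpha(\hat p\|\hat q)\to\int\min\{U_K,a\}\,dp$ in $L^1$.*
2. *If $m\sigma^{2d}\log^d(1/\sigma)\to0$, the density of $q$ is bounded, and $p(K)=0$, then $\sigma^2\,\mathrm{KKL}_\alpha(\hat p\|\hat q)\to a$ in $L^1$.*

In the second regime the estimator is equivalent to its largest possible value $\log(1/\alpha)$, however close the supports are. In the first, polynomially many samples suffice although $\alpha$ is exponentially small. The finite-sample bounds of Chazal et al. (2024), which are polynomial in $1/\alpha$, do not cover this regime. The proof is in Appendix B.6.

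**Inverse multiquadric kernels.** When the RKHS functions are analytic only in a tube, the farthest point of $p$ dominates.

**Proposition 8.** *Let $k(x,y)=(1+|x-y|^2/\sigma^2)^{-\tau}$ with $\tau>0$. Let $p$ have compact support, and let $q$ have a density that is continuous and positive on an open set dense in $K$. Then*

$$\lim_{\sigma\to0}\sigma\log\big(1+\mathrm{KKL}(p\|q)\big)=\pi\max_{x\in\operatorname{supp}p}r_K(x).$$

The proof is in Appendix B.7.

## 5 Related work

**Logarithms of Toeplitz operators.** For the Gaussian kernel, $\Sigma_q$ is a Toeplitz operator on Fock space whose symbol is a measure on the real subspace. The closest earlier work is Finski (2025). On compact projective manifolds, that paper identifies the rescaled logarithm of a Toeplitz operator with the speed of a Mabuchi geodesic towards a psh envelope, and it also treats measure symbols. Descriptions of such geodesics through obstacle problems appear in Darvas and Rubinstein (2016).

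The principle behind Proposition 3 is therefore known, and its case $\alpha=0$ is a noncompact counterpart of Finski's theorem, proved here directly. We have not found in earlier work the evaluation of the cost (Propositions 4 and 5), the sampling threshold (Proposition 7), or the consequences for the KKL.

**Extrapolation of analytic functions.** Gaussian kriging can be exact away from noiseless data (Vazquez and Bect, 2010). Stability estimates for noisy extrapolation in one variable are given by Demanet and Townsend (2019) and Batenkov, Demanet and Mhaskar (2019). Trefethen (2020) quantifies the exponential loss of digits along a strip. This classical harmonic-measure effect is the source of the exponent in Proposition 8, and our lower bound there uses a radial version of the Phragmén-Lindelöf extremal function.

## 6 Examples

**Half-line.** Chazal et al. (2024) compute $\mathrm{KKL}_\alpha$ for $p=\mathcal N(1,1)$ and $q=\mathrm{Exp}(1)$. Here $\mathrm{KL}(p\|q)=\infty$, but the unregularized KKL is finite at every bandwidth, and

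$$\sigma^2\,\mathrm{KKL}(p\|q)\to\pi^2\int_{-\infty}^0x^2\,dp(x)\approx0.744.$$

If $p$ is instead uniform on $[-2,-1]$, the supports are disjoint and the limit is $7\pi^2/3$.

**Thick and thin targets.** In their heart-to-spiral experiment the target has positive area, so the population KKL is finite. A target on three circles behaves differently. It lies in the zero set of a polynomial $P$, so $P\varphi(0)\in\operatorname{Ker}\Sigma_q$, and the KKL is infinite for every $p$ with a density.

## 7 Conclusion

With a Gaussian or inverse multiquadric kernel, the KKL measures the gap between supports. For the Gaussian kernel it does so through a quadratic cost with constant $\pi^2$, and the regularization sets the range of that cost.

Some questions remain. For compact supports we bracket $U_K$ but do not give a closed form. Proposition 7 leaves a logarithmic gap. Our results concern the values of the divergence, and we have not shown that its gradients converge. Finally, the geometric term dominates our error terms only when $\log(1/\alpha)\gg\log(1/\sigma)$, so observing it may require extended numerical precision.

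## A Additional Background

### A.1 Spectral inequalities

The facts in this subsection hold for every kernel with $k(x,x)=1$.

Let $f$ be the normalized projection of $\varphi(x)$ on the spectral subspace $[0,\beta]$ of $\Sigma_q$, or $f=0$ if that projection vanishes. Then $f$ is real on $\mathbb R^d$, and

$$\|f\|\le1,\qquad\int|f|^2dq\le\beta,\qquad|f(x)|^2=\nu_{x,q}([0,\beta]).\tag{2}$$

For any $f\in\mathcal H$ and $\beta>0$, projecting $\varphi(x)=(\varphi(x)-f)+f$ on the spectral subspace $[\beta,1]$ gives

$$\nu_{x,q}([\beta,1])^{1/2}\le\|\varphi(x)-f\|+\beta^{-1/2}\|f\|_{L^2(q)}.\tag{3}$$

Quantum relative entropy is nonnegative and jointly convex, and it decreases under measurements (Lindblad, 1975). Measuring the projection on a unit vector $f$ gives

$$\mathrm{KKL}(p\|q)\ge\Big(\int|f|^2dp\Big)\log\frac1{\int|f|^2dq}-\log2.\tag{4}$$

### A.2 The Gaussian RKHS

By Steinwart and Christmann (2008, Section 4.4), $\mathcal H$ consists of the entire functions with

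$$\|f\|^2=\Big(\frac2{\pi\sigma^2}\Big)^d\int_{\mathbb C^d}|f|^2e^{-W/\sigma^2}<\infty.$$

An orthonormal basis is $e_\ell(z)=\big((2/\sigma^2)^{|\ell|}/\ell!\big)^{1/2}z^\ell e^{-z\cdot z/\sigma^2}$, $\ell\in\mathbb N^d$. For real $x$, we have

$$|f|^2\le\|f\|^2e^{W/\sigma^2},\qquad|\varphi(x)(z)|^2e^{-W(z)/\sigma^2}=e^{-2|z-x|^2/\sigma^2}.\tag{5}$$

The weights $\sum_{|\ell|=j}e_\ell(x)^2$, $j\ge0$, form the Poisson law with mean $\mu_x=2|x|^2/\sigma^2$. Let $f_N$ be the projection of $f$ on the span of $\{e_\ell:|\ell|<N\}$. For $\|f\|\le1$, the Poisson tail bound gives

$$|f(x)-f_N(x)|^2\le\frac{\mu_x^N}{N!}\le\Big(\frac{2e|x|^2}{N\sigma^2}\Big)^N.\tag{6}$$

Since $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ and $|z\cdot z|\le|z|^2$, we also have

$$|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|.\tag{7}$$

### A.3 Quoted results

**(F1)** Let $B\subset\mathbb R^d$ be a ball, $A\subset B$ a set of positive measure, and $P$ a polynomial of degree at most $N$. Then $\sup_B|P|\le(4d|B|/|A|)^N\sup_A|P|$ (Brudnyi and Ganzburg, 1973). Moreover $|P(z)|\le(C_B\langle z\rangle)^N\sup_B|P|$ on $\mathbb C^d$ (Bernstein-Walsh; Klimek, 1991).

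**(F2)** Let $u_j$ be psh and locally uniformly bounded above, and let $u$ be the upper semicontinuous regularization of $\limsup u_j$. Then $\limsup u_j(x_j)\le u(x)$ whenever $x_j\to x$ (Hartogs' lemma). If $u\not\equiv-\infty$, then $u$ is psh and equals $\limsup u_j$ outside a pluripolar set (Bedford and Taylor, 1982). A pluripolar set meets $\mathbb R^d$ in a Lebesgue null set.

**(F3)** If $\psi-c|z|^2$ is psh on $\mathbb C^d$ with $c>0$, and $\gamma$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\gamma|^2e^{-\psi}<\infty$, then $\bar\partial g=\gamma$ has a solution with $\int|g|^2e^{-\psi}\le\frac2c\int|\gamma|^2e^{-\psi}$ (Hörmander, 1965).

**(F4)** If $g$ ranges over a $D$-dimensional space of real continuous functions and $t$ is fixed, the sets $\{g>t\}$ have VC dimension at most $D+1$. Hence $\mathbb E\sup_g|\hat q(g>t)-q(g>t)|\le C\sqrt{(D+1)/m}$ (Vershynin, 2018, Section 8.3).

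## B Proofs

### B.1 Proof of Lemma 1

Consider the density operator with eigenvectors $e_\ell$ and eigenvalues $(1-e^{-\sigma^2})^de^{-\sigma^2|\ell|}$. The relative entropy of $\Sigma_p$ with respect to it is nonnegative, so

$$S(p)\le\sigma^2\int\mu_x\,dp-d\log(1-e^{-\sigma^2})\le2\int|x|^2dp+d\log(1+\sigma^{-2}).$$

Next, $\Gamma\preccurlyeq(1-\alpha)\Sigma_q+\alpha I\preccurlyeq\Gamma+\alpha I$, and the logarithm is operator monotone. The first inequality gives the lower bound. The second gives $-\operatorname{Tr}\Sigma_p\log(\Gamma+\alpha I)\le\int V_{\alpha,q}\,dp$, which proves the upper bound when $\alpha=0$. For $\alpha>0$, we use $\Gamma\succcurlyeq\alpha\Sigma_p$ to get

$$\operatorname{Tr}\Sigma_p\big(\log(\Gamma+\alpha I)-\log\Gamma\big)=\int_0^\alpha\operatorname{Tr}\Sigma_p(\Gamma+\beta I)^{-1}d\beta\le\int_0^\alpha\operatorname{Tr}\Sigma_p(\alpha\Sigma_p+\beta I)^{-1}d\beta\le S(p)+\log2.$$

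Adding these two estimates and subtracting $S(p)$ proves the upper bound. ∎

### B.2 Proof of Proposition 2

**A tail bound.** Choose a centered ball $B$ of radius $R$ and a set $A\subset B$ of positive measure on which $q$ dominates a positive multiple of Lebesgue measure. By Markov's inequality, any polynomial $P$ satisfies $|P|^2\le C\int_B|P|^2dq$ on at least half of $A$. By (F1), if $\deg P\le N$ and $N\ge1$,

$$|P(x)|^2\le(C\langle x\rangle^2)^N\int_B|P|^2dq.$$

Take $f$ as in (2) and write $f_N=Pe^{-z\cdot z/\sigma^2}$. Using (6) at $x$ and on $B$,

$$|f(x)|^2\le2\Big(\frac{2e|x|^2}{N\sigma^2}\Big)^N+4(C\langle x\rangle^2)^Ne^{2R^2/\sigma^2}\Big(\beta+\Big(\frac{2eR^2}{N\sigma^2}\Big)^N\Big).$$

Hence, with $b=C_q\langle x\rangle^2$ for a constant $C_q\ge1$ depending only on $q$,

$$\nu_{x,q}([0,\beta])\le b^N\big(\beta+(N\sigma^2)^{-N}\big)\qquad\text{for all integers }N\ge\sigma^{-2}.\tag{8}$$

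For $N\ge eb/\sigma^2$ and $\beta=(eb)^{-N}$, the right side is at most $2e^{-N}$. Therefore

$$\Big(\int\log^2\lambda\;d\nu_{x,q}(\lambda)\Big)^{1/2}\le C(1+\sigma^{-2})\langle x\rangle^2\log(e\langle x\rangle),\tag{9}$$

where $C$ depends only on $q$.

**Part 1.** Lemma 1 and (9) give finiteness.

For the converse, let $K$ be compact. Measuring the degree $|\ell|$ maps $\Sigma_p$ and $\Sigma_q$ to Poisson mixtures $p'$ and $q'$ on $\mathbb N$, with $q'(j)\le C^j/j!$. The Donsker-Varadhan inequality and data processing give

$$\tfrac12\sum_jp'(j)\log j!\le\mathrm{KKL}(p\|q)+\log\sum_j\sqrt{j!}\,q'(j),$$

and the last sum is finite. By $\log j!\ge j\log j-j$ and Jensen's inequality, the left side is at least $\frac12\int(\mu_x\log\mu_x-\mu_x)\,dp$. So a finite KKL implies the moment condition.

**Part 2.** Convexity gives $\mathrm{KKL}_\alpha\le(1-\alpha)\mathrm{KKL}$.

Let $\beta_N=(N\sigma^2)^{-N}$. By (8), $\nu_{x,q}([0,\beta_N])\le2b^N\beta_N$ for $N\ge\sigma^{-2}$. Since $\sum_Nb^N\beta_N\beta_{N+1}^{-1/2}<\infty$, the integral $\int\lambda^{-1/2}d\nu_{x,q}$ is bounded on $\operatorname{supp}p$, say by $M$.

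Put $R_\beta=(\Sigma_q+\beta I)^{-1}$. From $\Gamma\preccurlyeq\Sigma_q+\alpha\Sigma_p$ we get $(\Gamma+\beta I)^{-1}\succcurlyeq R_\beta-\alpha R_\beta\Sigma_pR_\beta$. Thus

$$\mathrm{KKL}-\mathrm{KKL}_\alpha=\int_0^\infty\operatorname{Tr}\Sigma_p\big(R_\beta-(\Gamma+\beta I)^{-1}\big)d\beta\le\alpha\int_0^\infty(\operatorname{Tr}\Sigma_pR_\beta)^2d\beta\le\alpha M^2.$$

The last step uses Minkowski's inequality and $\int_0^\infty(\lambda+\beta)^{-2}d\beta=1/\lambda$. ∎

### B.3 Proof of Proposition 3

Let $K_\delta$ denote the open $\delta$-neighbourhood of $K$ in $\mathbb C^d$.

#### B.3.1 Intermediate result 1: Regularity near the support

**Lemma 9.** *Let $K$ have the cone property. Let $u\le W$ be psh, with $u\le-E$ almost everywhere on $K$, where $E\ge0$. For every $E'<E$ there is $\delta>0$ such that $u\le-E'$ on $K_\delta$.*

*Proof.* Let $\omega$ be the continuous function on $\{|\zeta|\le2\}$ that equals $1$ on $[0,1]$, equals $0$ on the circle, and is harmonic elsewhere. Suppose that $g$ is subharmonic on $\mathbb C$, with $g\le0$ on this disc and $g\le-c$ almost everywhere on $[0,1]$. Then $g\le-c\,\omega$. Off the segment, this holds because harmonic measure is absolutely continuous with respect to length. On the segment, it follows by averaging over small discs.

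For $w\in K$, choose a real matrix $T$ with $w+T[0,1]^d\subset K$, where $\|T\|$ and $\|T^{-1}\|$ are bounded independently of $w$. On the polydisc of radius $2$ we have $u(w+Tz)\le W(Tz)\le M$, with $M$ independent of $w$. Applying the one-variable bound in each coordinate in turn, with Fubini's theorem, gives

$$u(w+Tz)\le M-(M+E)\prod_i\omega(z_i).$$

The right side tends to $-E$ as $z\to0$. ∎

#### B.3.2 Intermediate result 2: Concentration of the spectral measure

**Lemma 10.** *Let $q$ be regular, $\sigma_j\to0$, $x_j\to x$ in $\mathbb R^d$, and $E>U_K(x)$. Suppose that $\|f_j\|\le1$ at bandwidth $\sigma_j$ and that $q(|f_j|^2>e^{-E/\sigma_j^2})\to0$. Then $f_j(x_j)\to0$.*

*Proof.* Otherwise, pass to a subsequence along which $|f_j(x_j)|\ge c>0$ and the probabilities are summable. By (5), the psh functions $u_j=\sigma_j^2\log|f_j|^2$ satisfy $u_j\le W$ and $u_j(x_j)\to0$. The function $u$ of (F2) is then psh, with $u\le W$ and $u(x)=0$.

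By Borel-Cantelli, $\limsup u_j\le-E$ holds $q$-almost everywhere, and hence Lebesgue-almost everywhere on $K$. By (F2) and Lemma 9, $u\le-E$ on all of $K$. This contradicts $E>U_K(x)$. ∎

**Lemma 11.** *Let $K$ have the cone property and let $0<E<U_K(x)$. Then $\nu_{x',q'}([e^{-E/\sigma^2},1])\to0$ as $\sigma\to0$, uniformly over $x'$ in a neighbourhood of $x$ and over all probability measures $q'$ on $K$.*

*Proof.* Choose $E<E_1<E_2<U_K(x)$. By (1) and Lemma 9, there is a psh $u\le W$ with $u(x)=0$ and $u\le-E_2$ on $K_{2\delta}$ for all small $\delta$.

For $\zeta\in\mathbb C^d$, set

$$u_\zeta(z)=u(z-\zeta)+W(z)-W(z-\zeta).$$

This function is psh, because $W(z)-W(z-\zeta)$ is affine in $z$. It satisfies $u_\zeta\le W$, with equality at $x+\zeta$. If $|\zeta|\le\delta$, then $u_\zeta\le-E_2+4\delta^2$ on $K_\delta$. The maximum of $u_\zeta$ over $|\zeta|\le\delta$ is upper semicontinuous by compactness, hence psh.

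Fix $\delta$ and $\theta>0$ small enough that $w=(1-\theta)\max_{|\zeta|\le\delta}u_\zeta+\theta W$ satisfies

$$w\le W,\qquad w=W\text{ on the complex ball }B(x,\delta),\qquad w\le-E_1\text{ on }K_\delta.$$

Since $W\ge0$, the sets $B(x,\delta)$ and $K_\delta$ are disjoint. Since $W-2|z|^2=-2\operatorname{Re}(z\cdot z)$, the function $w-2\theta|z|^2$ is psh.

Let $\chi$ be a smooth cutoff supported in $B(x,\delta)$ and equal to $1$ on $B(x,\delta/2)$. For real $x'$ with $|x'-x|\le\delta/4$, apply (F3) with $\psi=w/\sigma^2$ and $\gamma=\varphi(x')\bar\partial\chi$. By (5), for $\sigma\le1$ the solution satisfies

$$\int|g|^2e^{-w/\sigma^2}\le Ce^{-\delta^2/(8\sigma^2)}.$$

The function $f=\chi\varphi(x')-g$ is entire. By (5) and $w\le W$, both $(1-\chi)\varphi(x')$ and $g$ tend to zero in the weighted $L^2$ norm defining $\mathcal H$. Hence $\|f-\varphi(x')\|\to0$, uniformly in $x'$.

On $K_\delta$ we have $f=-g$. The mean value inequality on balls of radius $\delta$ gives $\sup_K|f|^2\le Ce^{-E_1/\sigma^2}$. Now apply (3) with $\beta=e^{-E/\sigma^2}$. ∎

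#### B.3.3 Final proof of Proposition 3

Let $x_\sigma\to x$, and let $Y=-\sigma^2\log\lambda$ with $\lambda\sim\nu_{x_\sigma,q}$. Given $E>E'>U_K(x)$, take $f$ from (2) with $\beta=e^{-E/\sigma^2}$. Markov's inequality gives $q(|f|^2>e^{-E'/\sigma^2})\to0$, so $\mathbb P(Y\ge E)\to0$ by Lemma 10. Together with Lemma 11, this shows that $Y\to U_K(x)$ in probability.

By (9), $Y$ is bounded in $L^2$. So $U_K(x)$ is finite and

$$\sigma^2V_{0,q}(x_\sigma)\to U_K(x).\tag{10}$$

For $\lambda\in[0,1]$, we have

$$\max(\lambda,\alpha)\le(1-\alpha)\lambda+\alpha\le2\max(\lambda,\alpha).\tag{11}$$

Thus $\sigma^2V_{\alpha,q}(x)=\mathbb E\min\{Y,\sigma^2\log(1/\alpha)\}+O(\sigma^2)\to\min\{U_K(x),a\}$. The bound (9) allows dominated convergence under $p$, and Lemma 1 concludes the proof. ∎

### B.4 Proof of Proposition 4

**A conformal map.** On $\mathbb H=\{\operatorname{Re}\zeta>0\}$, let $h(\zeta)=\zeta\operatorname{arccot}\zeta$, using the branch with values in $(0,\pi/2)$ on the positive axis. The boundary values are

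$$\operatorname{arccot}(is)=\begin{cases}\frac\pi2-i\operatorname{artanh}s,&|s|<1,\\-i\operatorname{artanh}(1/s),&|s|>1,\end{cases}\qquad h(is)=\begin{cases}s\operatorname{artanh}s+\frac{i\pi s}2,&|s|<1,\\s\operatorname{artanh}(1/s),&|s|>1.\end{cases}$$

Moreover $h(\infty)=1$, and $h(\zeta)=-\frac12\log(\zeta\mp i)+O(1)$ near $\pm i$. In particular $\operatorname{Im}h$ is bounded. On the positive axis $h'=\operatorname{arccot}\zeta-\zeta/(1+\zeta^2)>0$, so $h$ increases from $0$ to $1$. Let

$$D=\{\xi+i\pi s/2:\ |s|<1,\ \xi>s\operatorname{artanh}s\}.$$

These formulas show that $h$ maps the boundary of the first quadrant bijectively onto the boundary of the upper half of $D$, in the Riemann sphere. Apply the argument principle to $1/(h+iM)$ for large $M$, and then reflect. It follows that $h$ maps $\mathbb H$ conformally onto $D\setminus[1,\infty)$.

**Lower bound.** Define

$$F(\zeta)=-\pi^2+2\pi(1-\zeta^2)\operatorname{arccot}\zeta+2\pi\zeta.$$

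Differentiation gives $F'=-4\pi\zeta h'$. The harmonic function $\operatorname{Re}F$ is bounded. At $\zeta=is$ it equals $\pi^2s^2$ for $|s|<1$ and $-\pi^2$ for $|s|>1$, and it tends to $-\pi^2$ at infinity. Hence $\operatorname{Re}F\ge-\pi^2$.

For $z=\xi+iy\in\mathbb C$, define

$$g(z)=\begin{cases}\operatorname{Re}F(h^{-1}(z)),&z\in D\setminus[1,\infty),\\-\pi^2,&z\in[1,\infty),\\g(-z),&z\in-D,\\4y^2,&\text{otherwise.}\end{cases}$$

The sets $D$ and $-D$ are disjoint, and $g$ is even and continuous, with $g(0)=0$. At $z=h(\zeta)$ we have $\partial_\xi g-i\partial_yg=-4\pi\zeta$. This identity has two consequences.

First, at a point $h(is)\in\partial D$, we get $g=\pi^2s^2=4y^2$ and $\nabla g=(0,4\pi s)=(0,8y)$. So $g$ is $C^1$ away from the two slits $\pm[1,\infty)$. Its distributional Laplacian there is $0$ on $\pm D$ and $8$ elsewhere. On the slits $g$ attains its global minimum, so the sub-mean inequality also holds there. Thus $g$ is subharmonic on $\mathbb C$.

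Second, $\partial_\xi g<0$ on $D\setminus[1,\infty)$. Integrating horizontally from $\partial D$ gives $g\le4y^2$ everywhere.

Because $g$ is even, $w\mapsto g(\sqrt w)$ is well defined. It is continuous, and subharmonic off $0$, hence subharmonic on $\mathbb C$. Therefore

$$u(z)=r^2g\big(\sqrt{(z-x)\cdot(z-x)}\,/r\big)$$

is psh on $\mathbb C^d$. By (7), $u\le W$. Also $u(x)=0$, and $u=-\pi^2r^2$ at every real point at distance at least $r$ from $x$. This proves $U_K(x)\ge\pi^2r^2$.

**Upper bound.** Let $u$ be a competitor in (1) at level $E$, and fix $0<v'<v$. For $t>0$, put $r_t=r/(1-h(t))$ and

$$G(\zeta)=u\big(x+[r+r_t(h(\zeta)-1)]e\big).$$

Then $G$ is subharmonic and bounded above on $\mathbb H$, and $G(t)=u(x)=0$. Since $u\le W$, the upper limit of $G$ at $is$ is at most $\pi^2r_t^2s^2$ for $|s|<1$, and at most $0$ for $|s|>1$.

For $|s|\ge1/v'$, we have $0<h(is)-1\le\operatorname{artanh}(v')/v'-1<L/r$. When $t$ is small, the corresponding points therefore lie in $K$, and the upper limit of $G$ is at most $-E$. Poisson's inequality at $t$, divided by $2t/\pi$, gives

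$$0\le\pi^2r_t^2\int_0^1\frac{s^2\,ds}{s^2+t^2}-E\int_{1/v'}^\infty\frac{ds}{s^2+t^2}.$$

Letting $t\to0$ yields $Ev'\le\pi^2r^2$. Now let $v'\to v$. The case of a ray follows as $L\to\infty$. ∎

### B.5 Proof of Proposition 5

The measure $\nu_{x,q}$ is unchanged when $x$ and $q$ are translated together, or when $x$, $q$ and $\sigma$ are dilated together. Write $r=r_K(x)$. By Lemma 1, it suffices to bound $V_{\alpha,q}(x)$.

**Part 1.** Apply Lemma 11 and Proposition 4 to the origin and the set $\{|y|\ge1\}$, then rescale. There is $M=M(\eta,d)$ such that, whenever $r\ge M\sigma$,

$$\nu_{x,q}\big(-\log\lambda\ge(1-\eta/2)\pi^2r^2/\sigma^2\big)\ge1-\eta/2.$$

By (11), this gives $V_{\alpha,q}(x)\ge(1-\eta)\kappa(x)-\log2$. If $r<M\sigma$, then $V_{\alpha,q}(x)\ge0\ge\kappa(x)-\pi^2M^2$.

**Part 2.** By (11), $V_{\alpha,q}\le\min\{V_{0,q},\log(1/\alpha)\}$. So it suffices to bound $V_{0,q}(x)$ when $\pi^2r^2\le a_0$.

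Let $q_L$ be uniform on the closed ball $B_L$. For large $L$, Proposition 4 gives $U_{B_L}\le(1+\eta/2)\pi^2$ on $B_{L+1}$. By (10) and compactness, there is $M\ge1$ such that $V_{0,q_L}\le(1+\eta)\pi^2/\sigma'^2$ on $B_{L+1}$ at every bandwidth $\sigma'\le1/M$.

Put $\rho=\max(r,M\sigma)$. If $a_0$ and $\sigma_0$ are small, a nearest point of $K$ to $x$ lies in a closed ball of radius $L\rho$ contained in $K$. The uniform law $q'$ on this ball satisfies $q\ge c\rho^dq'$. Operator monotonicity and rescaling by $\rho$ give

$$V_{0,q}(x)\le V_{0,q'}(x)-\log(c\rho^d)\le(1+\eta)\frac{\pi^2r^2}{\sigma^2}+C\log\frac1\sigma.\qquad∎$$

### B.6 Proof of Proposition 7

Fix $x$, and let $Y=-\sigma^2\log\lambda$, where $\lambda\sim\nu_{x,\hat q}$ given the sample. We show that $Y\to U_K(x)$ in probability in case 1, and that $Y\to\infty$ in probability in case 2 when $x\notin K$.

This suffices. By (11), $\sigma^2V_{\alpha,\hat q}(x)$ then converges in $L^1$ to $\min\{U_K(x),a\}$ or to $a$, and it is uniformly bounded. Independence of the two samples, bounded convergence and the law of large numbers give the limit of $\sigma^2\int V_{\alpha,\hat q}\,d\hat p$. Lemma 1 concludes, since $\sigma^2\,\mathbb ES(\hat p)\to0$.

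**Case 1.** Lemma 11 applies to $\hat q$ and gives the lower bound on $Y$.

For the upper bound, fix $E>E'>U_K(x)$ and put $t=\frac13e^{-E'/(2\sigma^2)}$. By (6), we can take $N=\lceil C\sigma^{-2}\rceil$ so that $\sup_K|f-f_N|\le t$ whenever $\|f\|\le1$. Let $\Delta$ be the supremum in (F4) at level $2t$, for the real span of $\{e_\ell:|\ell|<N\}$. Then $\mathbb E\Delta\le C\sqrt{N^d/m}\to0$.

Take $f$ from (2) for $\hat q$ and $\beta=e^{-E/\sigma^2}$. Then

$$q(|f|>3t)\le q(|f_N|>2t)\le\hat q(|f|>t)+2\Delta\le9e^{-(E-E')/\sigma^2}+2\Delta.$$

Realize all samples on one probability space. Every sequence of bandwidths has a subsequence along which $\Delta\to0$ almost surely. Along it, Lemma 10 at level $E'$ gives $\nu_{x,\hat q}([0,\beta])=|f(x)|^2\to0$ almost surely. Hence $\mathbb P(Y\ge E)\to0$.

**Case 2.** Let $y_1,\dots,y_m$ be the sample, $B\supset K$ a ball, and $N=\lceil dm^{1/d}\rceil$. The hypothesis implies $\sigma^2N\log(m/\sigma)\to0$.

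Since $\binom{N+d}d\ge m$, for each $j$ there is a polynomial $P_j$ of degree at most $N$ that vanishes at all $y_i$, $i\ne j$, and has $\sup_B|P_j|=1$. Choose it as a measurable function of those points, so that it is independent of $y_j$. By (F1), the set $\{y\in B:|P_j(y)|\le(\sigma/m)^N\}$ has volume at most $C\sigma/m$. With probability at least $1-C\sigma$, we thus have $|P_j(y_j)|\ge(\sigma/m)^N$ for all $j$.

Let $Z$ have density proportional to $e^{-2|z|^2/\sigma^2}$ on $\mathbb C^d$. Once $N\le\sigma^{-2}$, (5) and (F1) give

$$\|P_j\varphi(y_j)\|^2=\mathbb E_Z|P_j(y_j+Z)|^2\le C^N\,\mathbb Ee^{N|Z|^2}\le2^dC^N.$$

The function

$$f=\varphi(x)-\sum_jk(x,y_j)\frac{P_j\varphi(y_j)}{P_j(y_j)}$$

vanishes on the sample. On the above event, $\|f-\varphi(x)\|\le me^{-r_K(x)^2/\sigma^2}(Cm/\sigma)^N\to0$. By (3), $\nu_{x,\hat q}(\{0\})\to1$ in probability. ∎

### B.7 Proof of Proposition 8

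Let $H=\max_{\operatorname{supp}p}r_K$, and fix $\theta\in(0,1)$ and $\eta>0$.

**The RKHS.** At $\sigma=1$, the kernel is a mixture of Gaussian kernels. Its spectral density is

$$\varrho(\omega)=\frac1{\Gamma(\tau)}\int_0^\infty t^{\tau-1}(4\pi t)^{-d/2}e^{-t-|\omega|^2/(4t)}dt,$$

and the squared RKHS norm is a constant multiple of $\int|\hat f|^2/\varrho$.

Restricting the integral to $t\in[|\omega|/2+1,|\omega|/2+2]$ shows that $\varrho(\omega)\ge c\langle\omega\rangle^{\tau-1-d/2}e^{-|\omega|}$. Also, $\int e^{-2\omega\cdot y}\varrho(\omega)d\omega=(1-4|y|^2)^{-\tau}$ for $|y|<1/2$. By Cauchy-Schwarz and scaling, every $f$ with $\|f\|\le1$ extends holomorphically to $|\operatorname{Im}z|<\sigma/2$. On $|\operatorname{Im}z|\le\theta\sigma/2$, it is bounded by a constant $M\ge1$ independent of $\sigma$. On $\mathbb R^d$, it is bounded by $1$ and is $C/\sigma$-Lipschitz.

**Upper bound.** By compactness, there are finitely many balls on which the density of $q$ is bounded below, such that every $x\in\operatorname{supp}p$ is within $H+\eta$ of the center $w$ of one of them.

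Take $f$ from (2), and let $\varepsilon$ be the maximum of $|f|$ on the closed real ball $B(w,\sigma)$. Then $|f|\ge\varepsilon/2$ on a ball of radius $c\varepsilon\sigma$. For small $\sigma$, this gives $\varepsilon^{d+2}\le C\beta\sigma^{-d}$.

Restrict $f$ to a complex line through $w$ and $x$, with origin at $w$. In the strip $|\operatorname{Im}\zeta|<\theta\sigma/2$, the harmonic measure of $[-\sigma,\sigma]$ at a real point $t\ge0$ is at least $ce^{-\pi t/(\theta\sigma)}$. Indeed, $\zeta\mapsto\tanh(\pi\zeta/(2\theta\sigma))$ maps the strip to the unit disc and the segment to a fixed segment, whose harmonic measure is at least a constant times the distance to the circle.

Put $\gamma=ce^{-\pi(H+\eta)/(\theta\sigma)}$. The two-constants theorem gives $|f(x)|\le M\varepsilon^\gamma$, so $\nu_{x,q}([0,\beta])\le C(\beta\sigma^{-d})^{2\gamma/(d+2)}$. Therefore

$$V_{0,q}(x)=\int_0^\infty\nu_{x,q}([0,e^{-t}])\,dt\le d\log(1/\sigma)+C/\gamma.$$

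Since $\mathrm{KKL}(p\|q)\le\int V_{0,q}\,dp$, the upper limit in the statement is at most $\pi(H+\eta)/\theta$.

**Lower bound.** We may assume $H>\eta$, since the case $H=0$ is now settled. The function $G(z)=\exp(-\cosh(\pi\theta\sqrt{z\cdot z}))$ is entire.

Fix $b\in(\frac12,\frac1{2\theta})$. If $|\operatorname{Im}z|\le b$ and $\sqrt{z\cdot z}=\xi+iy$, then $|y|\le b$ by (7), and $\xi^2\ge|\operatorname{Re}z|^2-b^2$. Hence $|G(z)|\le\exp(-\cos(\pi\theta b)\cosh(\pi\theta\xi))$ decays rapidly on this tube. Shifting the contour gives $|\hat G(\omega)|\le Ce^{-b|\omega|}$. Since $2b>1$, $G$ belongs to the RKHS at $\sigma=1$.

The set $\{r_K>H-\eta\}\cap\operatorname{supp}p$ is bounded and has positive $p$-mass. By a covering argument, it contains a point $x$ with $p(B(x,\sigma))\ge c\sigma^d$. The unit vector $f=G((\cdot-x)/\sigma)/\|G\|$ satisfies

$$\int|f|^2dp\ge c\sigma^d,\qquad\int|f|^2dq\le C\exp\big(-e^{\pi\theta(H-\eta)/\sigma}\big).$$

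By (4), the lower limit in the statement is at least $\pi\theta(H-\eta)$. Letting $\theta\to1$ and $\eta\to0$ in both bounds completes the proof. ∎
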